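# A short proof of *a priori* probabilistic bounds for robust counterpart optimization: Independent parameters with known symmetric and asymmetric distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A solution that is protected against an uncertainty set can still violate a constraint when the parameters fall outside that set. Guzman, Matthews and Floudas bounded the probability of this event for independent parameters with known moment generating functions. We give a short, self-contained proof of their main bound, (GMF6). It treats the box, ellipsoidal and polyhedral sets together with the interval + ellipsoidal and interval + polyhedral sets. For the last two, the perturbations lie in $[-1,1]$, as in the original work. The proof takes the mean of the violating realizations and applies Jensen's inequality twice. It requires neither a reformulation of the robust counterpart nor the solution of a nonconvex program. The resulting inequality has one free threshold, and three choices of that threshold give all five theorems of the original paper. We also show that its two ellipsoidal corollaries can fail when concavity is assumed separately for each distribution, and we prove them under a corrected hypothesis.

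## 1. Introduction

The coefficients of an optimization model are often known only through their probability distributions. Robust counterpart optimization handles such a model by requiring each constraint to hold throughout an uncertainty set. A smaller set permits a better objective value but carries a greater risk of infeasibility. An *a priori* bound measures this risk from the size of the set, before the model is solved.

Soyster (1973) protected each constraint against every realization of bounded parameters. Ben-Tal and Nemirovski (2000) and Bertsimas and Sim (2004) gave probabilistic guarantees for the smaller interval + ellipsoidal and interval + polyhedral sets. Nemirovski and Shapiro (2006) used moment generating functions to approximate chance constraints. Distribution-dependent bounds for robust counterparts were obtained by Kang et al. (2013) and Li et al. (2012). Later, Bertsimas et al. (2021) treated general convex compact sets in a framework built on sub-Gaussian tails rather than on the individual distributions.

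Guzman et al. (2017) showed that, depending on the geometry of the set, only some of the distributions need to enter the bound. Their main result is their Theorem 1, labeled (GMF6). For $n$ independent symmetric parameters with suitably ordered cumulant generating functions, it retains the largest $1$, $\lceil\sqrt n\rceil$ or $n$ of these functions for box, ellipsoidal or polyhedral sets, respectively. Their Theorems 2–5 give an unordered variant and extensions to asymmetric distributions. Their proof of (GMF6) is the only one known to us. It imports a reduction that is constructed separately for each uncertainty set, and then applies a lemma of Guzman et al. (2016) that identifies a global maximizer of a nonconvex program.

The proof given here removes both ingredients. The reduction is replaced by the observation that the mean of the violating realizations lies outside the uncertainty set. The nonconvex program disappears because each cumulant generating function is bounded by its chord, which leaves a linear expression.

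The individual devices are classical. Conditioning on a convex event and passing to the conditional mean is an idea from large deviations; see Csiszár (1984). The chord inequality appears in Guzman et al. (2017), who apply it to one coordinate after solving their nonconvex program. Our final estimate is the elementary inequality behind the linear counterpart of Bertsimas and Sim (2004). The contribution is that these devices together suffice.

Section 2 fixes the setting and states the original bound. Section 3 contains the proof and its consequences. Section 4 compares the two arguments, and Section 5 concludes.

## 2. Background

### 2.1. The uncertain constraint

We consider one constraint with $n\ge1$ uncertain coefficients and omit the constraint index:

$$
\sum_j a_jx_j+\sum_{j=1}^n \xi_j\hat a_jx_j\le b .
$$

Here $\xi=(\xi_1,\dots,\xi_n)$ is random, and $x$ is a fixed decision with continuous or integer entries. Put $w_j:=\hat a_jx_j$ and $s:=b-\sum_j a_jx_j$. The probability of constraint violation is

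$$
\epsilon:=\Pr\{w\cdot\xi>s\}.
$$

The decision satisfies the robust counterpart with uncertainty set $U$ if

$$
w\cdot u\le s\qquad\forall u\in U. \tag{1}
$$

### 2.2. Uncertainty sets

Table 1 lists the five sets, each with a size parameter $\Delta\ge0$. The number $d=n^{1/p}$ is the parameter $\delta_i^{(1)}$ of Guzman et al. (2017).

Table 1: Uncertainty sets and their parameters.

| Set | Definition | $p$ | $d$ |
|---|---|---|---|
| Box (B) | $\lVert u\rVert_\infty\le\Delta$ | $\infty$ | $1$ |
| Ellipsoidal (E) | $\lVert u\rVert_2\le\Delta$ | $2$ | $\sqrt n$ |
| Interval + ellipsoidal (IE) | $\lVert u\rVert_2\le\Delta,\ \lVert u\rVert_\infty\le1$ | $2$ | $\sqrt n$ |
| Polyhedral (P) | $\lVert u\rVert_1\le\Delta$ | $1$ | $n$ |
| Interval + polyhedral (IP) | $\lVert u\rVert_1\le\Delta,\ \lVert u\rVert_\infty\le1$ | $1$ | $n$ |

All results below use the following assumption.

**Assumption (A).** *The variables $\xi_1,\dots,\xi_n$ are independent, and (1) holds for a set $U$ in Table 1. If $U$ is IE or IP, then $|\xi_j|\le1$ almost surely for every $j$.*

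The last condition is the convention of Guzman et al. (2017, Sections 2.1–2.2 and Table A.3, note b), and it cannot be dropped. For instance, take $n=w=s=1$ with $\xi_1$ standard normal. Then (1) holds for IE and IP with every $\Delta$, while $\epsilon$ is a positive constant and the bound (GMF6) below equals $e^{-\Delta^2/2}$.

### 2.3. Probabilistic bounds

Write $y_+:=\max\{y,0\}$ and

$$
\Lambda_j(\theta):=\ln\mathbf E[e^{\theta\xi_j}],\qquad
L_j(\theta):=\max\{\Lambda_j(\theta),\Lambda_j(-\theta)\}.
$$

The Cauchy–Schwarz inequality gives $\Lambda_j(\theta)+\Lambda_j(-\theta)\ge0$, so $L_j(\theta)\in[0,\infty]$.

Theorem 1 of Guzman et al. (2017) assumes that the $\xi_j$ are symmetric about $0$ and can be indexed so that

$$
\Lambda_1'(\theta)\ge\Lambda_2'(\theta)\ge\dots\ge\Lambda_n'(\theta)\qquad\forall\theta\ge0. \tag{C1}
$$

Its conclusion is

$$
\epsilon\le\exp\Big(\inf_{\theta>0}\Big\{-\theta\Delta+\sum_{k=1}^{\lceil d\rceil}\Lambda_k(\theta)\Big\}\Big). \tag{GMF6}
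$$

We keep the original labels for the bounds, and write infima because the minima need not be attained.

## 3. *A priori* bounds for known distributions

**Theorem 1.** *Assume (A). Let $\theta>0$ be such that every $L_j:=L_j(\theta)$ is finite. Then, for every $t\ge0$,*

$$
\epsilon\le\exp\Big(-\theta\Delta+d\,t+\sum_{j=1}^n(L_j-t)_+\Big). \tag{2}
$$

*Proof.* Suppose that the event $V=\{w\cdot\xi>s\}$ has probability $\epsilon>0$, since otherwise there is nothing to prove. The $\xi_j$ are integrable because the $L_j$ are finite, so we may set

$$
m:=\mathbf E[\xi\mid V].
$$

Averaging over $V$ gives $w\cdot m>s$, so $m\notin U$ by (1). For IE and IP, averaging also gives $\|m\|_\infty\le1$. Hence $\|m\|_p>\Delta$ for all five sets.

Choose $\delta\in\mathbb R^n$ with

$$
\delta\cdot m=\|m\|_p,\qquad |\delta_j|\le1\quad\forall j,\qquad \sum_j|\delta_j|\le d .
$$

For $p=1$, take $\delta_j=\operatorname{sgn}m_j$. For $p=2$, take $\delta=m/\|m\|_2$, for which the last condition is the Cauchy–Schwarz inequality. For $p=\infty$, take $\delta_k=\operatorname{sgn}m_k$ at one index maximizing $|m_k|$, and zero elsewhere. Then

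$$
\begin{aligned}
\epsilon\,e^{\theta\Delta}
&\overset{1}{\le}\epsilon\,\mathbf E\big[e^{\theta\delta\cdot\xi}\mid V\big]
\le\mathbf E\big[e^{\theta\delta\cdot\xi}\big]\\
&\overset{2}{=}\prod_j\mathbf E\big[e^{\theta\delta_j\xi_j}\big]
\overset{3}{\le}\exp\Big(\sum_j|\delta_j|L_j\Big).
\end{aligned} \tag{3}
$$

Relation 1 is Jensen's inequality together with $\delta\cdot m>\Delta$. Relation 2 is independence. Relation 3 is Jensen's inequality $\mathbf E[Y^c]\le(\mathbf E[Y])^c$ for $c=|\delta_j|\in[0,1]$ and $Y=e^{\theta\operatorname{sgn}(\delta_j)\xi_j}$. Finally,

$$
\sum_j|\delta_j|L_j=t\sum_j|\delta_j|+\sum_j|\delta_j|(L_j-t)\le d\,t+\sum_j(L_j-t)_+ .\qquad\square
$$

### 3.1. Symmetric distributions

**Corollary 1.1** (Theorems 1 and 2 of Guzman et al., 2017). *Assume (A), and let each $\xi_j$ be symmetric about $0$.*

*(i) If (C1) holds, or more generally if $\Lambda_1(\theta)\ge\dots\ge\Lambda_n(\theta)$ for all $\theta>0$, then (GMF6) holds.*

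*(ii) Without any ordering assumption,*

$$
\epsilon\le\exp\Big(\inf_{\theta>0}\Big\{-\theta\Delta+d\max_j\Lambda_j(\theta)\Big\}\Big). \tag{GMF7}
$$

*Proof.* Since $\Lambda_j(0)=0$, integrating (C1) orders the values $\Lambda_j(\theta)$. Fix $\theta>0$. By symmetry, $L_j=\Lambda_j(\theta)$. If some $L_j$ is infinite, so is the expression being minimized, and this $\theta$ can be ignored.

For (i), put $r=\lceil d\rceil\le n$ and take $t=L_r$ in (2). This gives

$$
d\,t+\sum_{j=1}^n(L_j-t)_+=\sum_{k=1}^rL_k-(r-d)L_r\le\sum_{k=1}^rL_k . \tag{4}
$$

For (ii), take $t=\max_jL_j$. In both cases, take the infimum over $\theta$. $\square$

### 3.2. Asymmetric distributions

For asymmetric parameters, Guzman et al. (2017) assume zero means and the existence of signs $g_j\in\{-1,1\}$ such that

$$
\Lambda_j(g_j\theta)\ge\Lambda_j(-g_j\theta)\qquad\forall\theta\ge0. \tag{5}
$$

**Corollary 1.2** (Theorems 3–5 of Guzman et al., 2017). *Assume (A) and (5). Then*

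$$
\epsilon\le\exp\Big(\inf_{\theta>0}\Big\{-\theta\Delta+\sum_{j=1}^n\Lambda_j(g_j\theta)\Big\}\Big) \tag{GMF8}
$$

*and*

$$
\epsilon\le\exp\Big(\inf_{\theta>0}\Big\{-\theta\Delta+d\max_j\Lambda_j(g_j\theta)\Big\}\Big). \tag{GMF10}
$$

*If the functions $\theta\mapsto\Lambda_j(g_j\theta)$ also satisfy (C1), then*

$$
\epsilon\le\exp\Big(\inf_{\theta>0}\Big\{-\theta\Delta+\sum_{k=1}^{\lceil d\rceil}\Lambda_k(g_k\theta)\Big\}\Big). \tag{GMF9}
$$

*Proof.* Condition (5) says that $L_j=\Lambda_j(g_j\theta)$. As before, values of $\theta$ with an infinite $L_j$ can be ignored, and (C1) gives $L_1\ge\dots\ge L_n$. In (2), take $t=0$ for (GMF8) and $t=\max_jL_j$ for (GMF10). For (GMF9), take $t=L_{\lceil d\rceil}$ and use (4). $\square$

*Remark 1.* The numbers $L_j(\theta)$ can be sorted afresh at each $\theta$. The middle expression in (4) therefore gives a bound without symmetry, zero means, fixed signs $g_j$ or a fixed ordering. For an ellipsoidal set with $n=3$, this expression is $L_1+(\sqrt3-1)L_2$. It is no larger than either the term $L_1+L_2$ of (GMF6) or the term $\sqrt3L_1$ of (GMF7).

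### 3.3. Ellipsoidal uncertainty sets

For the sets E and IE, Corollaries 2.1 and 5.1 of Guzman et al. (2017) state two further bounds, (GMF7′) and (GMF10′), under symmetry and under (5), respectively. In our notation both read

$$
\epsilon\le\exp\Big(\inf_{\theta>0}\Big\{-\theta\Delta+n\max_jL_j\big(\theta/\sqrt n\big)\Big\}\Big). \tag{6}
$$

Their hypothesis, condition (C2), is that each function $v\mapsto L_j(\sqrt v)$ is concave on $[0,\infty)$. Their argument, however, uses concavity of the maximum of these functions, which does not follow. We first prove a corrected statement and then show that a correction is necessary.

**Theorem 2.** *Assume (A), with $U$ equal to E or IE. Let $\varphi:[0,\infty)\to\mathbb R$ be concave, with $L_j(\sqrt v)\le\varphi(v)$ for all $j$ and all $v\ge0$. Then, for every $\theta>0$,*

$$
\epsilon\le\exp\big(-\theta\Delta+n\,\varphi(\theta^2/n)\big).
$$

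*In particular, (6) holds if $v\mapsto\max_jL_j(\sqrt v)$ is finite and concave.*

*Proof.* Suppose $\epsilon>0$, and stop the chain (3) after relation 2. Since $p=2$, we have $\sum_j\delta_j^2=1$. Concavity of $\varphi$ then gives

$$
\ln\epsilon+\theta\Delta\le\sum_j\Lambda_j(\theta\delta_j)\le\sum_j\varphi(\theta^2\delta_j^2)\le n\,\varphi(\theta^2/n).\qquad\square
$$

**Example 1.** Let $R_0,R_1,\dots,R_{30}$ be independent and uniform on $\{-1,1\}$. Take $n=2$ and

$$
\xi_1=\tfrac23R_0,\qquad \xi_2=\tfrac1{30}(R_1+\dots+R_{30}).
$$

These variables are independent, symmetric and supported in $[-1,1]$, with

$$
\Lambda_1(\theta)=\ln\cosh(2\theta/3),\qquad\Lambda_2(\theta)=30\ln\cosh(\theta/30).
$$

Both satisfy (C2). Indeed, for $c>0$ the derivative of $\ln\cosh(c\sqrt v)$ is $\frac{c^2}{2}\cdot\frac{\tanh y}{y}$ with $y=c\sqrt v$. This is nonincreasing because $\tanh$ is concave on $[0,\infty)$ and vanishes at $0$.

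Let $\Delta=6/5$, $w=(2/3,1)$ and $s=\Delta\|w\|_2$. The Cauchy–Schwarz inequality gives (1) for both E and IE. Since $\|w\|_2^2=13/9>36/25=\Delta^2$, the realization $\xi=w$ violates the constraint. Therefore

$$
\epsilon\ge2^{-31}>e^{-21.5}.
$$

On the other hand, $\Lambda_1(60)=\ln\cosh40<40$ and $\Lambda_2(60)=30\ln\cosh2=39.75\ldots<40$. Taking $\theta=60\sqrt2$ shows that the right-hand side of (6) is at most

$$
\exp(-72\sqrt2+80)<e^{-21.8}<\epsilon .
$$

Thus (GMF7′) and (GMF10′) can fail when (C2) is assumed only for each distribution separately.

*Remark 2.* If one $L_j$ dominates the others and satisfies (C2), Theorem 2 gives (6) unchanged. Wherever Guzman et al. (2017) use (6) in their examples, one function dominates, so this defect does not affect those computations.

## 4. Comparison of the proofs

Table 2 sets the two proofs of (GMF6) side by side. Equation and lemma numbers in the middle column refer to Guzman et al. (2017).

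Table 2: Steps in the two proofs of (GMF6).

| Step | Original proof | Present proof |
|---|---|---|
| Use of robust feasibility | Their (11)–(12), imported from earlier papers, with five definitions of $\delta$ | $\mathbf E[\xi\mid V]\notin U$, followed by a norming vector |
| Intersection with the interval set | Auxiliary counterpart variables for IE and an order statistic for IP | A mean of points of the cube lies in the cube |
| Elimination of $\delta$ | Their Lemma 2, which globally maximizes a product of log-convex functions and is proved in Guzman et al. (2016), followed by Jensen's inequality | Jensen's inequality and one linear estimate |
| Ordering needed | Derivatives, at all $\theta$ | Values, at the chosen $\theta$ |

The original argument finds the exact maximum of $\prod_j\mathbf E[e^{\theta\delta_j\xi_j}]$ over the admissible vectors $\delta$ and then relaxes it. Condition (C1) serves to locate that maximum. Relation 3 in (3) performs the relaxation first. The exponent is then linear in the $|\delta_j|$, and no maximizer has to be found.

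## 5. Conclusion

Under Assumption (A), the bound (GMF6) and the four other theorems of Guzman et al. (2017) follow from inequality (2) by three choices of its threshold. The proof of (2) uses only a conditional mean, independence, and the Jensen and Cauchy–Schwarz inequalities. The same calculation gives the two ellipsoidal refinements when $\max_jL_j(\sqrt v)$ is finite and concave, and Example 1 shows that concavity of the individual functions is not enough.

## References

- Ben-Tal, A., Nemirovski, A., 2000. Robust solutions of linear programming problems contaminated with uncertain data. *Mathematical Programming* 88 (3), 411–424.
- Bertsimas, D., den Hertog, D., Pauphilet, J., 2021. Probabilistic guarantees in robust optimization. *SIAM Journal on Optimization* 31 (4), 2893–2920.
- Bertsimas, D., Sim, M., 2004. The price of robustness. *Operations Research* 52 (1), 35–53.
- Csiszár, I., 1984. Sanov property, generalized $I$-projection and a conditional limit theorem. *Annals of Probability* 12 (3), 768–793.
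- Guzman, Y. A., Matthews, L. R., Floudas, C. A., 2016. New *a priori* and *a posteriori* probabilistic bounds for robust counterpart optimization: I. Unknown probability distributions. *Computers & Chemical Engineering* 84, 568–598.
- Guzman, Y. A., Matthews, L. R., Floudas, C. A., 2017. New *a priori* and *a posteriori* probabilistic bounds for robust counterpart optimization: II. *A priori* bounds for known symmetric and asymmetric probability distributions. *Computers & Chemical Engineering* 101, 279–311.
- Kang, S.-C., Brisimi, T. S., Paschalidis, I. C., 2013. Distribution-dependent robust linear optimization with applications to inventory control. *Annals of Operations Research*, published online.
- Li, Z., Tang, Q., Floudas, C. A., 2012. A comparative theoretical and computational study on robust counterpart optimization: II. Probabilistic guarantees on constraint satisfaction. *Industrial & Engineering Chemistry Research* 51 (19), 6769–6788.
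- Nemirovski, A., Shapiro, A., 2006. Convex approximations of chance constrained programs. *SIAM Journal on Optimization* 17 (4), 969–996.
- Soyster, A. L., 1973. Convex programming with set-inclusive constraints and applications to inexact linear programming. *Operations Research* 21 (5), 1154–1157.
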